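\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\hq}{\widehat q}
\newcommand{\hu}{\widehat u}

\title[Stability in a Mean-field Game of Optimal Investment]{Local and Global Stability Coincide\\ in a Mean-field Game of Optimal Investment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine when the equilibrium of the mean-field investment game of Calvia, Federico, Ferrari, and Gozzi is its only rationalizable outcome. The price is the average capacity raised to the power $-\beta$. The horizon is finite, or infinite with $\beta<1+\rho/\delta$, where $\rho$ and $\delta$ are the discount and depreciation rates. We prove that iterated best responses converge from every feasible forecast, locally uniformly in time, if and only if their linearization at the equilibrium has spectral radius at most one on the discounted $L^2$ space. For an infinite horizon and an initial capacity not below the stationary level, this condition reads $\beta\le 1+\rho^2/(4\delta(\rho+\delta))$. Whenever stability fails on the infinite horizon, both exponential decay and exponential growth of the industry are rationalizable. On a finite horizon, the convergence criterion extends to aggregate demand shocks that are bounded and bounded away from zero.
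\end{abstract}
\maketitle

\noindent\textbf{AMS 2020:} 34B16; 47H07; 49N80; 91A16; 91A26; 91B38.

\section{Introduction}

In this paper we ask whether the firms in a mean-field model of optimal investment can deduce its equilibrium, and we give a necessary and sufficient condition. The model is that of Calvia, Federico, Ferrari, and Gozzi \cite{CFFG}. Each firm invests at a quadratic cost in a noisy capacity that depreciates at rate $\delta$. It discounts at rate $\rho$ and sells at the price $q_t^{-\beta}$, where $q_t$ is the average capacity. If all firms forecast the path $q$, their decisions generate a new path $\Gamma(q)$. It is shown in \cite{CFFG} that $\Gamma$ has exactly one fixed point $\hq$ for each initial average capacity $x>0$, if the horizon $T$ is finite, or if $T=+\infty$ and $\beta<1+\rho/\delta$. We work under the same hypotheses.

Our question comes from the a priori estimates behind that result. The lower estimate is the path $q^{(0)}_t=xe^{-\delta t}$ along which nobody invests, and the upper estimate is $q^{(1)}=\Gamma(q^{(0)})$. These are the first two links in a chain of deductions available to every firm. Capacity is at least $q^{(0)}$, so rational competitors will build at most $q^{(1)}$. Knowing this, they will build at least $q^{(2)}=\Gamma(q^{(1)})$, and so on. The paths that survive every round are called \emph{rationalizable}. If the bounds close on $\hq$, the equilibrium follows from common knowledge of the model and of rationality. Otherwise uniqueness does not suffice to tell a firm what to expect.

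We prove that the bounds close if and only if $\Lambda\le1$, where $\Lambda$ is the spectral radius of the linearization of $\Gamma$ at $\hq$ on $L^2(e^{-\rho t}dt)$ (Theorem~\ref{th:main}). A local test thus decides a global question, including in the critical case $\Lambda=1$. The test is always passed if $\beta\le1$. However, the Spence--Dixit--Stiglitz derivation of the model in \cite[Section~2.1]{CFFG} gives $\beta>1$. In that range, for finite $T$, the bounds close exactly when $x$ is at least a positive critical value, which is nondecreasing in $T$ (Theorem~\ref{th:finite}). For $T=+\infty$ the answer is governed by
\begin{equation}\label{eq:betastar}
\beta^*:=1+\frac{\rho^2}{4\delta(\rho+\delta)}<1+\frac\rho\delta .
\end{equation}
If $1<\beta\le\beta^*$, the critical value of $x$ lies strictly between zero and the stationary capacity. If $\beta^*<\beta<1+\rho/\delta$, the bounds close for no $x$ (Theorem~\ref{th:infinite}). Moreover, whenever they fail to close on the infinite horizon, their limits have the same exponential rates, $-\delta$ and $\beta\delta$, as the estimates of \cite{CFFG} (Theorem~\ref{th:rates}).

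The proof has three steps. First, the bounds converge to paths $a\le\hq\le b$ that are exchanged by $\Gamma$. Second, for $\beta>1$ we construct new variables $(m,\phi)$, where $m$ is a particular mean of $a$ and $b$, and $\phi$ measures their ratio. In these variables $\phi$ solves \emph{exactly} the linearized equation, with $m$ in place of $\hq$ in the coefficients. Third, the mean turns out to be concave, which forces $m\ge\hq$. Hence any gap between $a$ and $b$, however large, yields a test function showing that $\Lambda>1$. No phase-plane analysis is involved, and for finite $T$ the argument also covers multiplicative demand shocks with values in a compact subset of $(0,+\infty)$ (Theorem~\ref{th:shocks}).

We now describe the closest earlier work. Rationalizability is due to Bernheim \cite{Be} and Pearce \cite{Pe}. Its use as a test of a competitive equilibrium, known as eductive stability, is due to Guesnerie \cite{Gu}, who related it to the cobweb dynamics of a static market. B\"orgers and Janssen \cite{BJ} obtain a similar relation for large Cournot games. Guesnerie and Jara-Moroni \cite{GJ} show that, under strategic substitutability, the rationalizable states are bounded by the extreme two-cycle of the best-response map. Our first step is their argument. Our contribution is to decide when that cycle is trivial. Evans, Guesnerie, and McGough \cite{EGM} obtain negative results on eductive stability in a real business cycle model with long-lived agents.

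For maps of an interval, results of the type ``local stability implies global stability'' follow from a negative Schwarzian derivative; see Allwright \cite{Al} and Singer \cite{Si}. They cover the static analogue $q\mapsto x+cq^{-\beta}$, $\beta>1$, of our map, but do not apply to maps on a space of paths. The easy case $\beta\le1$ is in the spirit of the classical theory of decreasing operators on cones \cite{GL}. The equations for $(a,b)$ form a one-dimensional Lane--Emden system with negative exponents, a class studied by Ghergu \cite{Gh} under zero Dirichlet conditions. We know of no earlier equivalence between uniqueness and linear stability for such systems.

In mean-field games, convergence of plain best responses is usually obtained from a sufficient condition. Dianetti, Ferrari, Fischer, and Nendel \cite{DFFN} use submodularity, under which the best-response map preserves order; ours reverses it. Yan, Ayd{\i}n, and Ba\c{s}ar \cite{YAB} give contraction conditions, independent of the horizon, for discounted regularized games. Learning procedures that average past iterates are studied by Cardaliaguet and Hadikhanloo \cite{CH} for potential games, and by Camilli, Lauri\`ere, and Tang \cite{CLT} for Cournot games. Convergence of such procedures does not exclude two-cycles.

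Section~\ref{sec:model} presents the model and its rationalizable paths, and Section~\ref{sec:lin} studies the linearization. The main theorem is proved in Section~\ref{sec:main}. Section~\ref{sec:region} describes the stability region, first for finite and then for infinite horizons. Section~\ref{sec:shocks} adds demand shocks.

\subsection{Notation}
\begin{itemize}
\item If $T=+\infty$, we read $[0,T]$ as $[0,+\infty)$. A dot denotes a time derivative. The positive constants $c,C$ may change from line to line.
\item We put $\theta:=\beta-1$, $k:=\delta(\rho+\delta)$, $\omega:=\delta+\rho/2$, and $y_\infty:=k^{-1/(\beta+1)}$. Thus $\beta^*=\omega^2/k$.
\item $\cH$ is the space $L^2([0,T],e^{-\rho t}dt)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$.
\item For functions that are nonnegative or belong to $\cH$, we set
\[
(Iv)_t:=\int_0^te^{-\delta(t-s)}v_s\,ds,\qquad (I^*p)_t:=\int_t^Te^{-(\rho+\delta)(s-t)}p_s\,ds .
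\]
On $\cH$ these operators are adjoint, and by Young's inequality their norm is at most $1/\omega$.
\end{itemize}

\section{The model}\label{sec:model}

Fix $\beta,\delta,\rho>0$, $\sigma\ge0$, and $T\in(0,+\infty]$. The following condition is in force throughout.

\begin{assumption}\label{hp}
If $T=+\infty$, then $\beta<1+\rho/\delta$.
\end{assumption}

A firm that invests at a progressively measurable rate $u\ge0$ has capacity
\[
dX_t=(u_t-\delta X_t)\,dt+\sigma X_t\,dB_t,\qquad X_0=\xi>0,
\]
where $B$ is a Brownian motion independent of $\xi$, and $x:=\E[\xi]<+\infty$. Its mean capacity is $q^{(0)}+I(\E[u])$, with $q_t^{(0)}:=xe^{-\delta t}$. Accordingly, the set $\cR_0$ of \emph{feasible forecasts} consists of the Borel functions $q\colon[0,T]\to(0,+\infty)$ with $q\ge q^{(0)}$.

Let $q\in\cR_0$ and $z:=I^*(q^{-\beta})$, which is finite by Assumption~\ref{hp}. If $\inf q>0$ and $\E\|u\|^2<+\infty$, Fubini's theorem gives the net profit in the form (cf.\ \cite[Section~3]{CFFG})
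\begin{equation}\label{eq:J}
\E\int_0^Te^{-\rho t}\Big(X_tq_t^{-\beta}-\frac12u_t^2\Big)dt=xz_0+\E\int_0^Te^{-\rho t}\Big(z_tu_t-\frac12u_t^2\Big)dt .
\end{equation}
The best response is therefore $u=z$, and it generates the average capacity
\[
\Gamma(q):=q^{(0)}+II^*(q^{-\beta}).
\]
If $T=+\infty$ and $\inf q=0$, the optimal profit may be infinite. We still call $z$ the best response, since it maximizes the last integrand in \eqref{eq:J} at every date. This convention is not needed for forecasts that are bounded and bounded away from zero, a class that $\Gamma$ preserves.

We use the following known result.

\begin{proposition}[{\cite[Sections~4.1 and~4.2]{CFFG}}]\label{pr:known}
The map $\Gamma$ has a unique fixed point $\hq\in\cR_0$, and it is of class $C^2$. If $T=+\infty$, then $\hq$ is monotone and converges to $y_\infty$.
\end{proposition}

In particular $\hq$, $1/\hq$, and $\hu:=I^*(\hq^{-\beta})$ are bounded, and
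\begin{equation}\label{eq:FB}
\dot\hq=\hu-\delta\hq,\qquad \dot\hu=(\rho+\delta)\hu-\hq^{-\beta},\qquad \lim_{t\to T}e^{-\rho t}\hu_t=0 .
\end{equation}
We also need a comparison principle.

\begin{lemma}\label{lem:comp}
Let $y$ be positive and $C^2$ on $[0,T]$, and put $u^y:=\dot y+\delta y$. If $y_0\ge x$, $u^y\ge0$, and $\dot u^y\le(\rho+\delta)u^y-y^{-\beta}$, then $y\ge\hq$.
\end{lemma}

\begin{proof}
Let $g:=(\hq-y)^+$ and $f:=\hu-u^y$. Then $g_0=0$ and $\dot g=f\mathbf 1_{\{g>0\}}-\delta g$ a.e. By \eqref{eq:FB},
\begin{equation}\label{eq:comp}
\frac{d}{dt}(e^{-\rho t}gf)\ge e^{-\rho t}\big(f^2\mathbf 1_{\{g>0\}}+g\,(y^{-\beta}-\hq^{-\beta})\big)\ge e^{-\rho t}f^2\mathbf 1_{\{g>0\}} .
\end{equation}
The integral of the right-hand side over $[0,S]$ is thus at most $e^{-\rho S}\hq_S\hu_S$, which tends to zero as $S\to T$. Hence $\dot g=-\delta g$ a.e., and $g\equiv0$.
\end{proof}

Write $\hq^{T,x}$ to display the data. Applying the lemma to the right-hand sides below, we obtain, for $T\le T'$ and $x\le x'$,
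\begin{equation}\label{eq:order}
\hq^{T,x}\le\hq^{T',x'},\qquad \hq^{T,x'}\le\frac{x'}x\,\hq^{T,x}\qquad\text{on }[0,T].
\end{equation}

\subsection{Rationalizable paths}
Out of equilibrium the firms, indexed by $i\in[0,1]$, need not share a forecast. The next definition follows \cite{Gu,GJ}.

\begin{definition}
Given $\cR_n$, let $\cR_{n+1}$ be the set of paths $\int_0^1\Gamma(q^i)\,di$, where $(i,t)\mapsto q^i_t$ is Borel and $q^i\in\cR_n$ for all $i$. The elements of $\cR:=\bigcap_{n\ge0}\cR_n$ are called \emph{rationalizable}.
\end{definition}

Set $q^{(n+1)}:=\Gamma(q^{(n)})$. The functions $q^{(0)}$ and $q^{(1)}$ are the a priori bounds of \cite{CFFG}. For $T=+\infty$,
\begin{equation}\label{eq:q1}
q^{(1)}_t=xe^{-\delta t}+x^{-\beta}\,\frac{e^{\beta\delta t}-e^{-\delta t}}{\delta(1+\beta)(\rho+\delta-\beta\delta)} .
\end{equation}

\begin{lemma}\label{lem:cycle}
For $n\ge1$, every element of $\cR_n$ lies between $q^{(n-1)}$ and $q^{(n)}$. Moreover, $q^{(2n)}\uparrow a$ and $q^{(2n+1)}\downarrow b$ locally uniformly, where
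\[
q^{(0)}\le a\le\hq\le b\le q^{(1)},\qquad\Gamma(a)=b,\qquad\Gamma(b)=a .
\]
The paths $a$ and $b$ are the least and the greatest element of $\cR$.
\end{lemma}

\begin{proof}
The map $\Gamma$ reverses order, and $q^{(0)}\le\Gamma(q)\le q^{(1)}$ for $q\in\cR_0$. Averaging preserves bounds, so the first claim follows by induction, as does $\cR_{n+1}\subseteq\cR_n$. Both $q^{(n+1)}$ and $\hq$ belong to $\cR_n$. Hence the successive bounds are nested and enclose $\hq$. By dominated convergence their limits are exchanged by $\Gamma$. They are therefore continuous, and Dini's theorem gives local uniform convergence. Finally, $a,b\in\cR_n$ implies $b,a\in\cR_{n+1}$.
\end{proof}

The investment rates $u^a:=\dot a+\delta a=I^*(b^{-\beta})$ and $u^b:=\dot b+\delta b=I^*(a^{-\beta})$ are nonnegative and satisfy
\begin{equation}\label{eq:ab}
\dot u^a=(\rho+\delta)u^a-b^{-\beta},\qquad\dot u^b=(\rho+\delta)u^b-a^{-\beta}.
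\end{equation}
Put $r:=b/a\ge1$ and $W:=au^b-bu^a=a^2\dot r$. Then $r_0=1$, and \eqref{eq:ab} gives
\begin{equation}\label{eq:W}
\frac d{dt}(e^{-\rho t}W)=-e^{-\rho t}(a^{-\theta}-b^{-\theta}).
\end{equation}
If $T<+\infty$, then $W_T=0$. If $T=+\infty$, we use that $e^{\delta t}a_t$ and $e^{\delta t}b_t$ are nondecreasing to get, with $C=(\rho+\delta-\beta\delta)^{-1}$,
\begin{equation}\label{eq:growth}
u^a\le Cb^{-\beta},\qquad u^b\le Ca^{-\beta},\qquad W\le Ca^{-\theta}.
\end{equation}

\section{The linearized problem}\label{sec:lin}

Let $V:=\beta\hq^{-\beta-1}$. The linearization of $\Gamma$ at $\hq$ is $-K$, where $Kh:=II^*(Vh)$. The operator $K$ preserves positivity. It is self-adjoint and nonnegative for the equivalent inner product $\langle f,g\rangle_V:=\langle Vf,g\rangle$ on $\cH$. Its spectral radius is therefore $\|I^*V^{1/2}\|^2=\|V^{1/2}I\|^2$, that is,
\begin{equation}\label{eq:Lambda}
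\Lambda=\Lambda(T,x):=\sup_{v\in\cH\setminus\{0\}}\frac{\langle VIv,Iv\rangle}{\|v\|^2}.
\end{equation}
Thus $\Lambda\le1$ if and only if the form $Q(v):=\|v\|^2-\langle VIv,Iv\rangle$ is nonnegative. We first rewrite $Q$ by means of the classical ground-state substitution.

\begin{lemma}\label{lem:Q}
Let $v\in\cH$, $h:=Iv$, $\phi:=h/\hq$, and $w:=\hu/\hq$. Then
\begin{align}
Q(v)&=\int_0^Te^{-\rho t}\big(\hq^2\dot\phi^2-\theta\hq^{-\theta}\phi^2\big)\,dt\label{eq:Q1}\\
&=\int_0^Te^{-\rho t}\big((v-\beta wh)^2-\beta\theta w^2h^2\big)\,dt.\label{eq:Q2}
\end{align}
In particular, $\Lambda\le1$ if $\beta\le1$.
\end{lemma}

\begin{proof}
By \eqref{eq:FB}, $\dot w=(\rho+2\delta)w-w^2-\hq^{-\beta-1}$. Since $\dot h=v-\delta h$,
\begin{equation}\label{eq:wh}
\frac d{dt}(e^{-\rho t}wh^2)=e^{-\rho t}\big(2whv-w^2h^2-\hq^{-\beta-1}h^2\big).
\end{equation}
The function $e^{-\rho t}wh^2$ vanishes at $0$ and tends to zero as $t\to T$. For $T=+\infty$, this holds because the function and its derivative are integrable. Hence
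\[
P:=\int_0^Te^{-\rho t}\hq^{-\beta-1}h^2\,dt=\int_0^Te^{-\rho t}(2whv-w^2h^2)\,dt .
\]
Substituting in $Q(v)=\|v\|^2-\beta P$ gives \eqref{eq:Q2}. It also gives $Q(v)=\|v-wh\|^2-\theta P$, which is \eqref{eq:Q1} because $v-wh=\hq\dot\phi$.
\end{proof}

\begin{lemma}\label{lem:Ray}
With $g$ ranging over the nonzero functions in $H^1(0,T)$ such that $g_0=0$,
\begin{equation}\label{eq:Ray}
\Lambda=\sup_g\frac{\int_0^TVg^2\,dt}{\int_0^T(\dot g^2+\omega^2g^2)\,dt+\omega g_T^2},
\end{equation}
where $g_T:=0$ if $T=+\infty$. In the latter case, $\Lambda\ge\beta/\beta^*$.
\end{lemma}

\begin{proof}
Put $g:=e^{-\rho t/2}Iv$ in \eqref{eq:Lambda}. Then $e^{-\rho t/2}v=\dot g+\omega g$, and expanding the square gives \eqref{eq:Ray}. If $T=+\infty$, take $g_t=\chi(t/n)$, with $\chi\ne0$ smooth and supported in $(1,2)$. Since $V_t\to\beta k$ as $t\to+\infty$, the quotient tends to $\beta k/\omega^2=\beta/\beta^*$ as $n\to\infty$.
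\end{proof}

The next result shows that linear instability prevents convergence. Its proof does not require $K$ to have an eigenfunction.

\begin{proposition}\label{pr:unstable}
If $\Lambda>1$, there is a bounded $h\ge0$, nonzero in $\cH$, such that for all small $\varepsilon>0$ we have $\hq\pm\varepsilon h\in\cR_0$ and
\[
\Gamma(\hq+\varepsilon h)\le\hq-\varepsilon h,\qquad\Gamma(\hq-\varepsilon h)\ge\hq+\varepsilon h .
\]
Consequently, $\Gamma^{2n}(\hq+\varepsilon h)\ge\hq+\varepsilon h$ for all $n$.
\end{proposition}

\begin{proof}
Fix $\kappa\in(1,\Lambda)$ and let $F(f):=\langle f,Kf\rangle_V-\kappa\langle f,f\rangle_V$. There is $f_0\in\cH$ with $F(f_0)>0$. Taking its absolute value and truncating, we may assume that it is nonnegative and bounded. Define $f_{n+1}:=\min\{f_n,Kf_n/\kappa\}$ and $d_n:=f_n-f_{n+1}$. Since $d_n(\kappa f_n-Kf_n)=\kappa d_n^2$,
\[
F(f_{n+1})-F(f_n)=\kappa\langle d_n,d_n\rangle_V+\langle d_n,Kd_n\rangle_V\ge0 .
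\]
The functions $f_n$ decrease to a limit $h\ge0$. By dominated convergence, $F(h)\ge F(f_0)>0$ and $Kh\ge\kappa h$.

As $h/\hq$ is bounded, for small $\varepsilon$ we have
\[
(\hq+\varepsilon h)^{-\beta}\le\hq^{-\beta}-\frac\varepsilon\kappa Vh,\qquad(\hq-\varepsilon h)^{-\beta}\ge\hq^{-\beta}+\varepsilon Vh .
\]
Applying $II^*$ yields the two inequalities, the first of which implies $\hq-\varepsilon h\ge q^{(0)}$. The last claim follows because $\Gamma$ reverses order.
\end{proof}

\section{Equivalence of local and global stability}\label{sec:main}

We turn to the converse: if $a\not\equiv b$, then $Q$ takes a negative value. The obvious test function $b-a$ involves a secant slope of $y\mapsto y^{-\beta}$ between $a$ and $b$, and the inequalities $a\le\hq\le b$ do not bound this slope by the one at $\hq$. We use instead the following change of variables. Primes denote derivatives in $r$.

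\begin{lemma}\label{lem:mu}
Let $\beta>1$. There is a smooth function $\mu\colon(0,+\infty)\to(0,+\infty)$ with $\mu(1)=1$ such that, setting
\[
\nu(r):=\mu(r)-r\mu'(r),\qquad\psi(r):=\frac{1-r^{-\theta}}\theta\,\mu(r)^\theta,
\]
the following hold for $r\ge1$:
\begin{enumerate}
\item[(i)] $\psi'=\mu^{-2}$ and $\psi(r)\le Cr^{\theta/(\beta+1)}$;
\item[(ii)] $\mu'+r^{-\beta}\nu=\mu^{-\beta}$;
\item[(iii)] $\mu''<0$, $\mu'\ge0$, and $\nu>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $p:=2/\theta$, so that $\theta(p+1)=\beta+1$, and define
\[
\mu(r)^{\beta+1}:=(p+1)\int_0^1s^p\,(1-s+sr^{-\theta})^{-\beta/\theta}\,ds .
\]
This function is smooth and positive, and $\mu(1)=1$.

\emph{(i).} Let $H(r):=(1-r^{-\theta})/\theta$. For $r>1$, substitute $y=(1-s+sr^{-\theta})^{-1/\theta}$. Then $H(y)=sH(r)$ and $y^\beta ds=dy/H(r)$, so
\[
\psi(r)^{p+1}=H(r)^{p+1}\mu(r)^{\beta+1}=(p+1)\int_1^rH(y)^p\,dy .
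\]
The growth bound follows from $H\le1/\theta$. Differentiation gives $\psi'=(H/\psi)^p=\mu^{-2}$, and $\psi'=\mu^{-2}$ extends to $r=1$ by continuity.

\emph{(ii).} Expand $(H\mu^\theta)'=\mu^{-2}$ and multiply by $\mu^{1-\theta}$.

\emph{(iii).} Since $\nu'=-r\mu''$, differentiating (ii) yields
\begin{equation}\label{eq:G}
(1-r^{-\theta})\mu''=\beta G,\qquad G:=r^{-\beta-1}\nu-\mu^{-\beta-1}\mu',
\end{equation}
and we compute
\[
G'=(\beta+1)\big(\mu^{-\beta-2}(\mu')^2-r^{-\beta-2}\nu\big)-(r^{-\beta}+\mu^{-\beta-1})\mu'' .
\]
At $r=1$, \eqref{eq:G} gives $\mu'(1)=\nu(1)=1/2$. Its derivative gives $\theta\mu''(1)=\beta G'(1)$, whence
\[
\mu''(1)=-\frac{\beta(\beta+1)}{4(3\beta-1)}<0 .
\]
Suppose that $\mu''$ has a first zero $\bar r>1$. Then $G<0$ on $(1,\bar r)$ and $G(\bar r)=0$, so $G'(\bar r)\ge0$. Also $\nu$ increases on $[1,\bar r]$, so $\nu(\bar r)>0$. But $G=\mu''=0$ at $\bar r$, and therefore, at that point,
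\[
G'=(\beta+1)\,\bar r^{-\beta-1}\nu\,\Big(\frac{\mu'}\mu-\frac1{\bar r}\Big)=-(\beta+1)\,\bar r^{-\beta-2}\,\frac{\nu^2}\mu<0 .
\]
This contradiction shows that $\mu''<0$ and $\nu\ge1/2$ on $[1,+\infty)$. Finally, a positive concave function on this half-line is nondecreasing.
\end{proof}

For example, if $\beta=3$, then $a\mu(b/a)$ is the geometric mean of $\sqrt{ab}$ and $2ab/(a+b)$, and $\psi(r)=r^{1/2}-r^{-1/2}$. We now apply the lemma along the extreme rationalizable paths.

\begin{lemma}\label{lem:m}
Let $\beta>1$, and set $m_t:=a_t\mu(r_t)$ and $\phi_t:=\psi(r_t)$. Then $\phi_0=0$, $m^2\dot\phi=W$, and
\begin{equation}\label{eq:phi}
\frac d{dt}\big(e^{-\rho t}m^2\dot\phi\big)=-\theta e^{-\rho t}m^{-\theta}\phi .
\end{equation}
Moreover, $m\ge\hq$. If $a\not\equiv b$, there is an interval of positive length on which $m>\hq$ and $\phi>0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:mu}(i), $m^2\dot\phi=a^2\dot r=W$. The definition of $\psi$ gives $\theta m^{-\theta}\phi=a^{-\theta}-b^{-\theta}$. Thus \eqref{eq:phi} is \eqref{eq:W}.

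Next, $a\dot r=u^b-ru^a$, so
\[
u^m:=\dot m+\delta m=\nu(r)u^a+\mu'(r)u^b\ge0 .
\]
Using \eqref{eq:ab} and Lemma~\ref{lem:mu}(ii), we find
\begin{align}
\dot u^m&=(\rho+\delta)u^m-a^{-\beta}\big(r^{-\beta}\nu(r)+\mu'(r)\big)+\mu''(r)\,\dot r\,(u^b-ru^a)\notag\\
&=(\rho+\delta)u^m-m^{-\beta}+a\mu''(r)\,\dot r^2 .\label{eq:um}
\end{align}
Since $\mu''<0$ and $m_0=x$, Lemma~\ref{lem:comp} gives $m\ge\hq$.

If $m\equiv\hq$, then \eqref{eq:um} and \eqref{eq:FB} force $\dot r\equiv0$, that is, $a\equiv b$. So if $a\not\equiv b$, we have $m>\hq$ on some interval. There $\phi>0$, because $\phi_t=0$ implies $a_t=b_t$, and hence $m_t=a_t=\hq_t$.
\end{proof}

Equation \eqref{eq:phi} is the Euler--Lagrange equation of \eqref{eq:Q1}, with $m$ in place of $\hq$. This leads to our main result.

\begin{theorem}\label{th:main}
Under Assumption~\ref{hp}, for every $x>0$ the following are equivalent.
\begin{enumerate}
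\item[(i)] The equilibrium $\hq$ is the only rationalizable path.
\item[(ii)] $\Gamma^n(q)\to\hq$ locally uniformly, for every $q\in\cR_0$.
\item[(iii)] There is $\varepsilon>0$ such that $\Gamma^n(q)\to\hq$ pointwise, for every $q\in\cR_0$ with $\sup|q-\hq|\le\varepsilon$.
\item[(iv)] $\Lambda(T,x)\le1$.
\end{enumerate}
All four statements hold if $\beta\le1$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:cycle}, (i) means that $a\equiv b$, and it implies (ii) because $\Gamma^n(q)\in\cR_n$. Clearly (ii) implies (iii), and (iii) implies (iv) by Proposition~\ref{pr:unstable}. Lemma~\ref{lem:Q} gives (iv) for $\beta\le1$. It remains to deduce $a\equiv b$ from (iv).

\smallskip
\emph{Case $\beta\le1$.} By \eqref{eq:W}, $e^{-\rho t}W_t$ is nondecreasing. If $T<+\infty$, it vanishes at $T$. If $T=+\infty$, its limit is nonpositive, since $W\le Ca^{1-\beta}\le C\hq^{1-\beta}$ by \eqref{eq:growth}. In both cases $a^2\dot r=W\le0$. As $r\ge1=r_0$, we get $r\equiv1$.

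\smallskip
\emph{Case $\beta>1$.} Multiply \eqref{eq:phi} by $\phi$ and integrate by parts. For $S<T$,
\begin{equation}\label{eq:energy}
\int_0^Se^{-\rho t}m^2\dot\phi^2\,dt=\theta\int_0^Se^{-\rho t}m^{-\theta}\phi^2\,dt+e^{-\rho S}W_S\phi_S .
\end{equation}
We claim that $\phi\in\cH$ and that the last term has nonpositive upper limit as $S\to T$. For finite $T$ this follows from continuity and $W_T=0$. For $T=+\infty$, (iv) and Lemma~\ref{lem:Ray} give $\beta\le\beta^*$, hence $\theta\delta<\rho/4$. By \eqref{eq:q1}, $r_t\le q_t^{(1)}/q_t^{(0)}\le Ce^{(\beta+1)\delta t}$. Lemma~\ref{lem:mu}(i) and \eqref{eq:growth} then give
\[
0\le\phi_t\le Ce^{\theta\delta t},\qquad W_t\le Ce^{\theta\delta t},
\]
and the claim follows.

Suppose that $a\not\equiv b$. Letting $S\to T$ and using Lemma~\ref{lem:m}, we obtain
\begin{equation}\label{eq:chain}
\int_0^Te^{-\rho t}\hq^2\dot\phi^2\,dt\le\theta\int_0^Te^{-\rho t}m^{-\theta}\phi^2\,dt<\theta\int_0^Te^{-\rho t}\hq^{-\theta}\phi^2\,dt<+\infty .
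\end{equation}
Thus $v:=\hq\dot\phi+\hu\phi$ belongs to $\cH$, and $Iv=\hq\phi$ because $\phi_0=0$. By \eqref{eq:Q1}, $Q(v)<0$, which contradicts (iv).
\end{proof}

From now on we call the equilibrium \emph{stable} if these equivalent statements hold.

\begin{remark}
The equivalence is false for general decreasing inverse demand functions. Take a stable equilibrium with $T<+\infty$, let $[y_-,y_+]$ be its range, and choose $\varepsilon>0$ with $xe^{-\delta T}+3\varepsilon<y_-$. Modify the inverse demand outside this range, keeping it continuous, positive, and decreasing, so that it exceeds $M$ below $y_--\varepsilon$ and is less than $1/M$ above $y_++\varepsilon$. Then $\hq$ is still an equilibrium, and $\Lambda$ is unchanged. The forecast $\bar q:=q^{(0)}+\varepsilon$ predicts prices above $M$ on a fixed interval ending at $T$. So $\Gamma(\bar q)_t\ge x+cMt$ for large $M$, and then $\Gamma^2(\bar q)\le q^{(0)}+C/M\le\bar q$. Hence $\Gamma^{2n}(\bar q)_T\le\bar q_T<\hq_T$ for all $n$.
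\end{remark}

\section{The stability region}\label{sec:region}

In this section $\beta>1$. We first show that a larger initial capacity and a shorter horizon both favor stability. The second fact requires an argument, since shortening the horizon increases $V$.

\begin{proposition}\label{pr:mono}
The function $x\mapsto\Lambda(T,x)$ is continuous and nonincreasing. If $T<T'\le+\infty$, with Assumption~\ref{hp} holding for $T'$, then $\Lambda(T,x)>1$ implies $\Lambda(T',x)>1$.
\end{proposition}

\begin{proof}
For $x\le x'$, \eqref{eq:order} gives $\Lambda(T,x')\le\Lambda(T,x)\le(x'/x)^{\beta+1}\Lambda(T,x')$. This proves the first claim.

For the second, mark with a tilde the objects associated with $(T',x)$. We have $\widetilde q\ge\hq$ on $[0,T]$, with equality at $0$, so $\widetilde u_0\ge\hu_0$. The function $Z:=\hq\,\widetilde u-\widetilde q\,\hu$ therefore satisfies
\[
Z_0\ge0,\qquad\dot Z-\rho Z=\widetilde q\,\hq^{-\beta}-\hq\,\widetilde q^{-\beta}\ge0 .
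\]
Hence $Z\ge0$, that is, $\widetilde w\ge w\ge0$ on $[0,T]$.

Choose $v$ with $Q(v)<0$, and put $h:=Iv$ and $f:=v-\beta wh$. Then $\dot h=(\beta w-\delta)h+f$. On $[0,T]$ let $\widetilde h$ solve
\[
\frac d{dt}\widetilde h=(\beta\widetilde w-\delta)\widetilde h+|f|,\qquad\widetilde h_0=0,
\]
so that $\widetilde h\ge|h|$. Extend $\widetilde h$ continuously beyond $T$ as a constant multiple of $\widetilde q$. Then $\widetilde v:=\frac d{dt}\widetilde h+\delta\widetilde h$ belongs to $\widetilde\cH$. On $[0,T]$, the integrand in \eqref{eq:Q2} for $\widetilde Q(\widetilde v)$ is
\[
f^2-\beta\theta\widetilde w^2\widetilde h^2\le f^2-\beta\theta w^2h^2 .
\]
Beyond $T$ we have $\widetilde v=\widetilde w\widetilde h$, and the integrand is $-\theta\widetilde w^2\widetilde h^2\le0$. Thus $\widetilde Q(\widetilde v)\le Q(v)<0$.
\end{proof}

\subsection{The finite time horizon case}

\begin{theorem}\label{th:finite}
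Let $\beta>1$ and $T<+\infty$. There is a number $x_c(T)$, nondecreasing in $T$, such that the equilibrium is stable if and only if $x\ge x_c(T)$. It satisfies
\[
0<x_c(T)\le(\beta/\beta^*)^{1/(\beta+1)}\,y_\infty e^{\delta T}.
\]
\end{theorem}

\begin{proof}
Since $\hq\ge xe^{-\delta T}$, \eqref{eq:Ray} gives
\[
\Lambda\le\frac{\sup V}{\omega^2}\le\frac\beta{\beta^*}\Big(\frac{y_\infty e^{\delta T}}x\Big)^{\beta+1}.
\]
By Proposition~\ref{pr:mono}, it remains to prove instability for small $x$. The constants below do not depend on $x$.

Let $\bar q\equiv2x$, and choose $\lambda$ with $1/\beta<\lambda<\min\{1,2/\beta\}$. Since $(II^*1)_t\ge ct$ on $[0,T]$,
\[
\Gamma(\bar q)_t\ge c\,(x+x^{-\beta}t)\ge c\,x^{1-\lambda(1+\beta)}t^\lambda .
\]
For $p\ge0$ we have $II^*p\le\int_0^Tsp_s\,ds$. Therefore
\[
\Gamma^2(\bar q)\le x+Cx^{\beta(\lambda(1+\beta)-1)}\int_0^Ts^{1-\lambda\beta}\,ds .
\]
The integral is finite and the exponent of $x$ in front of it exceeds one. So $\Gamma^2(\bar q)\le\bar q$ for small $x$. As $q^{(0)}\le\bar q$, it follows that $a\le2x$. Then $b_T\ge\Gamma(\bar q)_T\ge cx^{-\beta}T>a_T$, if $x$ is small enough.
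\end{proof}

\subsection{The infinite time horizon case}

\begin{theorem}\label{th:infinite}
Let $T=+\infty$ and $1<\beta<1+\rho/\delta$, and let $\beta^*$ be given by \eqref{eq:betastar}.
\begin{enumerate}
\item[(i)] If $\beta\le\beta^*$, there is $x_c(\infty)\in(0,y_\infty)$ such that the equilibrium is stable if and only if $x\ge x_c(\infty)$.
\item[(ii)] If $\beta>\beta^*$, the equilibrium is stable for no $x>0$, and we set $x_c(\infty):=+\infty$.
\end{enumerate}
In both cases, the finite-horizon thresholds converge to $x_c(\infty)$ as the horizon tends to infinity.
\end{theorem}

\begin{proof}
Statement (ii) follows from Lemma~\ref{lem:Ray}. For (i), Proposition~\ref{pr:mono} and Theorem~\ref{th:finite} give instability for small $x$. By continuity and monotonicity of $\Lambda$ in $x$, it suffices to prove stability for some $x<y_\infty$.

Let $y_\infty/2\le x<y_\infty$. Then $x\le\hq\le y_\infty$, so $\hu\ge y_\infty^{-\beta}/(\rho+\delta)=\delta y_\infty$. It follows that $y_\infty-\hq_t\le(y_\infty-x)e^{-\delta t}$. Since $\beta k\le\omega^2$, for $x$ close enough to $y_\infty$ we get
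\[
V_t\le\beta k+C(y_\infty-x)e^{-\delta t}\le\omega^2+\frac1{4t^2},\qquad t>0 .
\]
Hardy's inequality $\int_0^\infty g^2/(4t^2)\,dt\le\int_0^\infty\dot g^2\,dt$, valid when $g_0=0$, and \eqref{eq:Ray} now give $\Lambda\le1$.

Finally, $x_c(S)\le x_c(\infty)$ for finite $S$, by Proposition~\ref{pr:mono}. If $x<x_c(\infty)$, then by density the quotient in \eqref{eq:Ray} exceeds one for some $g$ with bounded support. By \eqref{eq:order}, the same $g$ shows that $\Lambda(S,x)>1$ for every $S$ beyond that support. Hence $x_c(S)>x$ for large $S$.
\end{proof}

On the infinite horizon, a failure of stability is never small. Indeed, the extreme rationalizable paths then behave like $q^{(0)}$ and $q^{(1)}$, with $x$ replaced by a larger constant.

\begin{theorem}\label{th:rates}
Let $T=+\infty$ and $1<\beta<1+\rho/\delta$. If the equilibrium is not stable, there is $\ell\in(x,+\infty)$ such that
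\[
\lim_{t\to\infty}e^{\delta t}a_t=\ell,\qquad\lim_{t\to\infty}e^{-\beta\delta t}b_t=\frac{\ell^{-\beta}}{\delta(1+\beta)(\rho+\delta-\beta\delta)} .
\]
\end{theorem}

\begin{proof}
We first show that $\inf a=0$. Otherwise $u^a$, $u^b$, $b$, $r$, and $W$ are bounded, and \eqref{eq:W} gives
\[
a_t^2\,\dot r_t=W_t=\int_t^\infty e^{-\rho(s-t)}a_s^{-\theta}(1-r_s^{-\theta})\,ds\ge0 .
\]
So $r$ is nondecreasing and, not being identically one, eventually exceeds a constant larger than one. Since $a\le\hq$ is bounded, the same formula gives $\dot r_t\ge c>0$ for large $t$. This contradicts the boundedness of $r$.

For $t\ge1$ and $s\in[t-1,t]$ we have $a_s\le e^\delta a_t$. Restricting both integrals in $b=\Gamma(a)$ to this interval gives $b_t\ge ca_t^{-\beta}$. By \eqref{eq:growth},
\[
0<\frac d{dt}\log(e^{\delta t}a_t)=\frac{u_t^a}{a_t}\le Ca_t^{\beta^2-1},\qquad t\ge1 .
\]
Since $\inf a=0$, the right-hand side is less than $\delta/2$ at some time $t\ge1$. From then on $a$ decreases and $\dot a\le-\delta a/2$. The right-hand side is thus integrable, which proves the first limit. The second follows from $b=\Gamma(a)$ by dominated convergence.
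\end{proof}

\subsubsection{Economic interpretation of the threshold}\mbox{}

\smallskip
\textbf{The role of discounting.} If a forecast tends to $y>0$ as $t\to+\infty$, then $\Gamma(q)$ tends to $y^{-\beta}/k$. For every $\beta>1$, the point $y_\infty$ is repelling for this scalar map. So the convergence in Theorem~\ref{th:main}(ii) is in general not uniform on $[0,+\infty)$, and an analysis of long-run levels would suggest the threshold $\beta=1$. For $1<\beta\le\beta^*$ and $x\ge x_c(\infty)$, errors about the remote future are indeed amplified, yet the error at each fixed date vanishes. In terms of the elasticity of substitution $\gamma=\beta/(\beta-1)$ of \cite[Section~2.1]{CFFG}, the condition $\beta\le\beta^*$ becomes
\[
\gamma\ge(1+2\delta/\rho)^2 .
\]
It is easier to meet when goods are close substitutes, firms are impatient, and capital is durable.

\smallskip
\textbf{An example.} The experiments in \cite[Section~6]{CFFG} use $\beta=2$, $\delta=0.01$, $\rho=0.03$, and $T\in\{3,30,300,+\infty\}$. Here $\beta^*=25/16<2$, so the infinite-horizon equilibrium is never stable. For $x=y_\infty$ and finite $T$, we have $y_\infty e^{-\delta T}\le\hq\le y_\infty$ by \eqref{eq:order}. Using $g_t=\sin(\pi t/T)$ in \eqref{eq:Ray} for the lower bound, and the Poincar\'e inequality for the upper bound, we find
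\[
\frac{2k}{\omega^2+\pi^2/T^2}\le\Lambda(T,y_\infty)\le\frac{2ke^{3\delta T}}{\omega^2+\pi^2/(4T^2)} .
\]
Hence $\Lambda<0.6$ for $T\le30$, while $\Lambda>1.08$ for $T=300$. Starting from $y_\infty$, firms can deduce the equilibrium on the two shorter horizons, but not on the two longer ones.

\section{The model with aggregate demand shocks}\label{sec:shocks}

In this section $T<+\infty$ and $\beta>0$. Let $(\mathcal G_t)$ be a filtration that satisfies the usual conditions, is independent of $(\xi,B)$, and is observed by all firms. The price is now $A_tq_t^{-\beta}$, where $A$ is any $(\mathcal G_t)$-progressively measurable process with values in a compact subset of $(0,+\infty)$. No Markov property is assumed.

Feasible forecasts are the $(\mathcal G_t)$-progressively measurable processes $q\ge q^{(0)}$. We let $\cH$ be the Hilbert space of $(\mathcal G_t)$-progressively measurable processes with inner product $\E\int_0^Te^{-\rho t}f_tg_t\,dt$. The operator $I$ is unchanged, and its adjoint becomes
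\[
(I^*p)_t=\E\Big[\int_t^Te^{-(\rho+\delta)(s-t)}p_s\,ds\,\Big|\,\mathcal G_t\Big].
\]
By independence, the computation in \eqref{eq:J} gives the best response $I^*(Aq^{-\beta})$. The conditional mean of the resulting capacity is $\Gamma(q):=q^{(0)}+II^*(Aq^{-\beta})$.

\begin{theorem}\label{th:shocks}
In this setting $\Gamma$ has a unique feasible fixed point $\hq$. Define $\Lambda$ by \eqref{eq:Lambda}, with $V:=\beta A\hq^{-\beta-1}$. If $\Lambda\le1$, then $\Gamma^n(q)\to\hq$ uniformly on $[0,T]$, almost surely, for every feasible $q$. If $\Lambda>1$, this convergence fails for some feasible forecasts arbitrarily close to $\hq$ in $L^\infty$.
\end{theorem}

\begin{proof}
\emph{Existence and uniqueness.} We use surplus maximization, an idea of Lucas and Prescott \cite{LP}. Let $\Phi$ be a primitive of $y\mapsto\max\{y,xe^{-\delta T}\}^{-\beta}$ on $\mathbb R$. It is concave, Lipschitz, and $C^1$. The functional
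\[
v\mapsto\tfrac12\|v\|^2-\langle A,\Phi(q^{(0)}+Iv)\rangle
\]
is strictly convex, continuous, coercive, and G\^ateaux differentiable on $\cH$. So the equation $v=I^*(A\Phi'(q^{(0)}+Iv))$ has exactly one solution $\hu$. The truncation is inactive whenever $v\ge0$, and $\hu\ge0$. Hence $\hq:=q^{(0)}+I\hu$ is the unique fixed point.

\smallskip
\emph{The order arguments.} The proof of Proposition~\ref{pr:unstable}, and the construction of $a$ and $b$ in Lemma~\ref{lem:cycle}, use only positivity, adjointness, and dominated convergence. They apply here unchanged. This settles the case $\Lambda>1$, and reduces the case $\Lambda\le1$ to showing that $a\equiv b$.

\smallskip
\emph{The differential identities.} For bounded $p$, the c\`adl\`ag version of $z=I^*p$ satisfies
\[
dz_t=\big((\rho+\delta)z_t-p_t\big)\,dt+dN_t,\qquad z_T=0,
\]
with $N$ a bounded martingale. This applies to $\hu$, $u^a$, and $u^b$. The processes $\hq,a,b,r,m,\phi$ are bounded and have Lipschitz paths, and the first five are bounded away from zero. Take $y=m$ in \eqref{eq:comp} and a bounded $v$ in \eqref{eq:wh}. Then every quantity differentiated in \eqref{eq:comp}, \eqref{eq:W}, \eqref{eq:wh}, and \eqref{eq:um}, as well as $e^{-\rho t}W\phi$, is a linear combination of $\hu,u^a,u^b$ with bounded, adapted, absolutely continuous coefficients. The product rule therefore produces no covariation terms. Each of these relations holds for the drift, with the price terms multiplied by $A$, and the remaining terms are true martingales.

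If $\beta\le1$, then $e^{-\rho t}W_t$ is a submartingale with terminal value zero. Thus $a^2\dot r=W\le0$ and $a\equiv b$.

Let $\beta>1$. Taking expectations in the integrated form of \eqref{eq:comp} gives $m\ge\hq$. Doing the same in \eqref{eq:energy} and \eqref{eq:wh}, with the bounded process $v:=\hq\dot\phi+\hu\phi$, gives
\[
Q(v)=\E\int_0^Te^{-\rho t}\Big((\hq^2-m^2)\,\dot\phi^2-\theta A\,(\hq^{-\theta}-m^{-\theta})\,\phi^2\Big)dt .
\]
Both terms in the integrand are nonpositive. If $\Lambda\le1$, then $Q(v)\ge0$, so $m=\hq$ a.e.\ on $\{\phi>0\}$. On $\{\phi=0\}$ we have $m=a=b=\hq$. Hence $m\equiv\hq$, and the semimartingales $u^m$ and $\hu$ coincide. Comparing their drifts through \eqref{eq:um}, we get $a\mu''(r)\dot r^2=0$ a.e. Therefore $r\equiv1$, that is, $a\equiv b$.
\end{proof}

\end{document}
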